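\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\flow}{\mathrm{flow}}
\newcommand{\etaKL}{\eta_{\rm KL}}
\newcommand{\BSC}{\mathsf{BSC}}
\newcommand{\BEC}{\mathsf{BEC}}
\newcommand{\Binom}{\mathrm{Binom}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}

\begin{document}

\title{Non-linear data-processing inequalities:\\ random capacities for networks and a Poisson law for erasures}
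\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $F_I$-curve of a channel is the largest value of $I(U;Y)$ allowed by the constraint $I(U;X)\le t$. Polyanskiy and Wu bounded the curve of a Bayesian network by composing the curves of its nodes, and the curve of the $n$-letter erasure channel by that of a hypothetical MDS code. We ask how far these two bounds can be improved.

For networks, we give each node an independent random capacity whose tail function is the derivative of its prescribed concave curve. On every acyclic graph with $N$ non-source nodes, the largest end-to-end curve attainable with finite alphabets is $\EE\min(t,\text{maximum flow})$, up to an error $O(pN\log(N(t+2))+p\log\frac1p)$, where $p$ is the percolation probability. To this accuracy slopes multiply in series and capacities add in parallel. Composition can be off by an unbounded factor already for two channels. An error of order $N$ cannot be avoided.

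For binary vectors, we show that a random set of $k$ out of $n$ coordinates carries at most $t-\EE\log(1+\Poi(2^{t-k}))+o(1)$ bits about $U$ as $k,n-k\to\infty$, whatever the joint distribution, and that this is tight when $2^t$ is an integer. This gives the exact asymptotic gap between the curve of the binary erasure channel and the MDS bound, for integer $t$ and rates in an interval around capacity.
\end{abstract}

\tableofcontents

\section{Introduction}

A noisy channel destroys part of the information that enters it, and the fraction destroyed depends on how much was sent. For a channel $K=P_{Y|X}$ this dependence is recorded by the \emph{$F_I$-curve}
\[
F_I(t,K)\eqdef\sup\{I(U;Y):\ U\to X\to Y,\ I(U;X)\le t\},
\]
where the input distribution is free~\cite{CPW18,PW17}. The version with a fixed input distribution goes back to Witsenhausen and Wyner~\cite{WW75}. The concave envelope of $F_I$ is denoted by $F_I^c$. Its slope at zero is the contraction coefficient $\etaKL(K)=\sup I(U;Y)/I(U;X)$.

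Building on Evans and Schulman~\cite{ES99}, Polyanskiy and Wu~\cite{PW17} showed that the contraction coefficient of a Bayesian network is at most a probability of site percolation. Erasure channels attain that bound on every graph. For the full curve they proved two further bounds, whose sharpness is less clear:
\begin{enumerate}
\item A recursion for networks~\cite[Theorem 11]{PW17}. For a cascade of two channels with concave curves $F_1,F_2$ it gives $F_2\circ F_1$.
\item For the binary erasure channel~\cite[Theorem 17]{PW17},
\begin{equation}\label{eq:mds}
F_I^c(t,\BEC(\delta)^n)\le\EE\min(B,t),\qquad B\sim\Binom(n,1-\delta).
\end{equation}
At integer $t$ equality requires a maximum-distance separable (MDS) code. The size of the gap in the absence of such a code was not estimated.
\end{enumerate}
We improve both and give matching constructions.

Our first result, Theorem~\ref{th:net}, rests on writing a concave curve as $F(t)=\EE\min(t,L)$ and treating $L$ as a random capacity. Prescribe a curve at each node of a directed acyclic graph, and draw the capacities independently. Then the largest possible end-to-end curve is
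\[
\EE\min(t,\text{maximum flow})\ \pm\ O\Big(pN\log(N(t+2))+p\log\frac1p\Big),
\]
where $N$ counts the non-source nodes and $p$ is the probability that the flow is positive. The formula becomes exact when all curves are dilated by a large factor. For a cascade it replaces $F_2(F_1(t))$ by $\int_0^tF_1'F_2'$, which can be smaller by any factor.

For $n$ parallel erasure channels the flow is $B$, so the main term above is~\eqref{eq:mds}. In this case we find the correction. Theorem~\ref{th:sub} is a non-linear inequality for the information in a random $k$-subset of $n$ bits, sharp as $k,n-k\to\infty$. For example, if $t=n(1-\delta)$ is an integer, then~\eqref{eq:mds} exceeds the true curve by
\[
\frac{\gamma+o(1)}{\sqrt{2\pi n\delta(1-\delta)}}\ \text{bits},\qquad\gamma\approx2.55,
\]
where $\gamma$ is the sum of an explicit series (Corollary~\ref{cor:bec}).

The percolation bound of~\cite{PW17} has since been adapted to reconstruction on undirected graphs~\cite{PW18} and to Doeblin coefficients~\cite{MS23}, and non-linear Doeblin curves are studied in~\cite{LLMS26}. We know of no earlier work that identifies the best bound obtainable from the $F_I$-curves of the nodes. Our construction uses the random relay maps of network coding~\cite{ACLY00}, analyzed as in~\cite{ADT11}. Our converse replaces the channels on a cut by channels that ignore their input, a device familiar from~\cite{PPV10,FT16}. The new step is to extract these replacement channels from the $F_I$-curve alone, with errors proportional to the contraction coefficient. As for subsets of bits, Buzzi and Zambotti~\cite{BZ12} showed that sparse random sets attain the ideal entropy profile $\min(k,t)$ up to $o(n)$. The counting step in our proof is a relative of the $r$-wise Plotkin bound of Lin, Moser and Chen~\cite{LMC17}. Alon, Axenovich and Goldwasser~\cite{AAG24} suggested that random sets are extremal for a different statistic of subcubes.

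\paragraph{Organization}
Section~\ref{sec:single} defines the random capacity and compares it with the information density of one channel. Section~\ref{sec:net} proves the theorem on networks and evaluates it on examples. Section~\ref{sec:bec}, which can be read independently, treats the erasure channel. A lemma about subcubes is deferred to Appendix~\ref{app:cube}.

\paragraph{Notation}
All alphabets are finite. For $U$ this is no restriction, since $U$ can be quantized. We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $x^+=\max(x,0)$. The rows of a channel are $K_x=K(\cdot|x)$. Constants in $O(\cdot)$ are absolute.

\section{Random capacity of a single channel}\label{sec:single}

\begin{definition}
A \emph{curve} is a concave nondecreasing function $F$ on $[0,\infty)$ with $0\le F(t)\le t$. Its \emph{random capacity} is the variable $L\in[0,\infty]$ with $\PP[L>s]=F'(s)$, where $F'$ is the right derivative. Thus
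\[
F(t)=\EE\min(t,L),\qquad \PP[L>0]=F'(0).
\]
A channel $K$ \emph{obeys} $F$ if $F_I(t,K)\le F(t)$ for all $t$. In that case $\etaKL(K)\le F'(0)$.
\end{definition}

Every channel obeys its own $F_I^c$. The next example explains the name.

\begin{example}\label{ex:wire}
Fix a map $h$ from the input alphabet to $\{0,1\}^k$. Let $W=\lfloor\min(L,k)\rfloor$ be independent of $(U,X)$, and let $Y$ be the string formed by the first $W$ bits of $h(X)$. The length of $Y$ reveals $W$, so
\[
I(U;Y)=I(U;Y|W)\le\EE\min(I(U;X),W)\le F(I(U;X)).
\]
Hence this channel obeys $F$, for every $h$.
\end{example}

We now show that any channel obeying $F$ is about as narrow as this one. We use two facts from~\cite[Theorem 21 and its proof]{PW17}. If $P,P'$ are the output distributions of $K$ under any two input distributions, then
\begin{equation}\label{eq:lecam}
\etaKL(K)\ge\sup_{0<\beta<1}\beta(1-\beta)\sum_y\frac{(P(y)-P'(y))^2}{\beta P(y)+(1-\beta)P'(y)}
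\ge\frac12\sum_y\Big(\sqrt{P(y)}-\sqrt{P'(y)}\Big)^2 .
\end{equation}

\begin{lemma}\label{lm:ref}
Let $K$ obey $F$ and put $\eta=F'(0)$. For an integer $N\ge1$ let
\[
b=1+2\log(4N),\qquad\kappa=\Big(1-\frac1{4N}\Big)^{-2}.
\]
There is a distribution $Q$ on the output alphabet with the following property. For every input $x$, if $Y\sim K_x$ and $R=\big(\log\frac{K_x(Y)}{Q(Y)}-b\big)^+\in[0,\infty]$, then
\begin{align}
\PP[R>0]&\le\kappa\eta,\label{eq:ref1}\\
\EE\min(s,R)&\le\EE\min(s,L)+6\eta\log(s+5)\qquad\text{for all }s\ge0.\label{eq:ref2}
\end{align}
\end{lemma}

\begin{proof}
Fix an integer $j\ge1$, and let $M=2^j$ and $\alpha=1/M$. Given an input distribution $P$, draw $X_1,\dots,X_M$ independently from $P$, let $U$ be uniform on $\{1,\dots,M\}$, and transmit $X_U$. For each codebook $I(U;Y)\le F(j)$. Averaging over the codebook and applying Jensen's inequality to $X_2,\dots,X_M$, as in the usual proof of soft covering~\cite{HK13}, we get
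\[
F(j)\ge\EE\log\frac{K_{X_1}(Y)}{\alpha\sum_iK_{X_i}(Y)}
\ge\sum_xP(x)\,D\big(K_x\,\big\|\,\alpha K_x+(1-\alpha)K\circ P\big),
\]
where $Y\sim K_{X_1}$. The function $\sum_xP(x)D(K_x\|\alpha K_x+(1-\alpha)Q)$ is linear in $P$, and it is convex and continuous in $Q$. By the minimax theorem there is a $Q_j$ such that
\begin{equation}\label{eq:minimax}
D\big(K_x\,\big\|\,\alpha K_x+(1-\alpha)Q_j\big)\le F(j)\qquad\text{for every }x.
\end{equation}
Fix any input $x_0$ and set
\[
Q=\frac12K_{x_0}+\frac12\sum_{j\ge1}\frac{Q_j}{j(j+1)} .
\]

Let $E$ be the set of outputs with $K_x(y)>2^bQ(y)$, and let $a=K_x(E)=\PP[R>0]$ and $a'=K_{x_0}(E)$. Then $a'\le a/(4N)^2$. We may assume $a>0$. Restricting the first sum in~\eqref{eq:lecam} to $E$ and using Cauchy--Schwarz gives
\[
\eta\ge\sup_\beta\frac{\beta(1-\beta)(a-a')^2}{\beta a+(1-\beta)a'}=(\sqrt a-\sqrt{a'})^2\ge\frac a\kappa ,
\]
which is~\eqref{eq:ref1}.

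For~\eqref{eq:ref2} take $j=\lceil s\rceil+3$ and $\ell=\log\frac{K_x(Y)}{Q_j(Y)}$. In the identity $D(P\|P')=\sum_y[P\log\frac P{P'}-(P-P')\log e]$ every term is non-negative, so $D(P\|P')\ge\EE_P(\log\frac P{P'}-\log e)^+$. The log-likelihood ratio in~\eqref{eq:minimax} is at least $\min(\ell,j)-1$. Since $1+\log e<3$,
\[
\EE\min\big(s,(\ell-3)^+\big)\le\EE\big(\min(\ell,j)-3\big)^+\le F(j)\le F(s)+4\eta .
\]
Next, $Q\ge Q_j/(2j(j+1))$ and $b\ge4$, so
\[
R\le(\ell-3)^++\mathbf 1\{R>0\}\log(j(j+1)).
\]
Using~\eqref{eq:ref1}, $\kappa<2$ and $j+1\le s+5$, we conclude that $\EE\min(s,R)\le F(s)+4\eta+4\eta\log(s+5)$. This implies~\eqref{eq:ref2}.
\end{proof}

\section{$F_I$-curves of networks}\label{sec:net}

Consider a directed acyclic graph with a source $X$, which has no parents, and further nodes $1,\dots,N$ in topological order. A Bayesian network on this graph generates $Y_v$ from the values at the parents of $v$ through a channel $K_v$. We fix a set $V\subset\{1,\dots,N\}$ of observed nodes and a curve $F_v$ for each $v$. The best end-to-end inequality that follows from these curves is
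\[
F^*(t)\eqdef\sup\big\{F_I(t,P_{Y_V|X}):\ K_v\text{ obeys }F_v\text{ for every }v\big\},
\]
where the supremum also runs over all finite alphabets.

A \emph{cut} is a set $T\subset\{1,\dots,N\}$ that meets every directed path from $X$ to $V$. For node capacities $z\in[0,\infty]^N$, the value of the maximum flow is
\[
\flow(z)=\min_{T\text{ a cut}}\ \sum_{v\in T}z_v .
\]
Let $L=(L_1,\dots,L_N)$ be independent random capacities of the curves $F_v$, and define
\[
\Phi(t)\eqdef\EE\min(t,\flow(L)),\qquad p\eqdef\PP[\flow(L)>0]=\Phi'(0).
\]
Thus $p$ is the probability that a path from $X$ to $V$ remains when each node is kept independently with probability $\eta_v\eqdef F_v'(0)$. The percolation bound~\cite[Theorem 5]{PW17} states that
\begin{equation}\label{eq:perc}
\etaKL(P_{Y_V|X})\le p .
\end{equation}
If $p=0$, then $F^*=\Phi=0$, so we assume $p>0$.

\begin{theorem}\label{th:net}
There is an absolute constant $c$ such that for every graph, every choice of $V$ and of the curves, and every $t\ge0$,
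\begin{equation}\label{eq:net}
|F^*(t)-\Phi(t)|\le c\,p\Big(N\log\big(N(t+2)\big)+\log\frac1p\Big).
\end{equation}
The same holds if $F_I$ is replaced by $F_I^c$ in the definition of $F^*$.
\end{theorem}

We prove the two directions in turn.

\subsection{Construction}

Let $k=\lfloor t\rfloor$ and let $U=X$ be uniform on $\{0,1\}^k$. At node $v$ place the channel of Example~\ref{ex:wire}, with width $W_v=\lfloor\min(L_v,k)\rfloor$ and a map $h_v$ defined on the values of the parents. These channels obey the $F_v$. We choose the maps independently and uniformly at random, and bound $I(X;Y_V)$ on average over this choice.

Given $W=w$, the network is deterministic. Take two inputs $x\ne x'$, and let $D$ be the set of nodes, including the source, whose values under $x$ and $x'$ differ. For a set $D_0$ that contains the source, let $T(D_0)$ consist of the nodes outside $D_0$ that have a parent in $D_0$. On the event $D=D_0$, each $v\in T(D_0)$ receives two different arguments and returns the same $w_v$ bits. Revealing the maps in topological order, we find
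\[
\PP[D=D_0]\le\prod_{v\in T(D_0)}2^{-w_v}.
\]
If $D_0$ is disjoint from $V$, then $T(D_0)$ is a cut. So $x$ and $x'$ produce the same $Y_V$ with probability at most $2^{N-\flow(w)}$. Shannon entropy is at least collision entropy, and Jensen's inequality gives
\begin{equation}\label{eq:coll}
\EE_h\,H(Y_V|W=w)\ge-\log\big(2^{-k}+2^{N-\flow(w)}\big)\ge\min(k,\flow(w))-N-1 .
\end{equation}

The observer does not know $W$, and we must pay for this. Let $E$ be the event $\flow(W)>0$. Then $\PP[E]\le p$, so $H(\mathbf 1_E)\le p\log\frac ep$. Conditioning on a variable increases mutual information by at most the entropy of that variable. Applying this first to $\mathbf 1_E$ and then to $W$ given $E$,
\begin{align*}
I(X;Y_V)&\ge\PP[E]\,I(X;Y_V|E)-p\log\frac ep\\
&\ge\PP[E]\big(H(Y_V|W,E)-N\log(k+1)\big)-p\log\frac ep .
\end{align*}
Finally, $\min(t,\flow(L))$ exceeds $\min(k,\flow(W))$ by at most $N+1$, and the two are equal when $\flow(L)=0$. Together with~\eqref{eq:coll}, this shows that some choice of the maps achieves
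\[
I(X;Y_V)\ge\Phi(t)-p\Big(2N+2+N\log(t+1)+\log\frac ep\Big).
\]
This is the lower bound on $F^*$ in~\eqref{eq:net}.

\subsection{Converse}

Let each $K_v$ obey $F_v$, and let $U\to X\to(Y_1,\dots,Y_N)$ with $I(U;X)\le t$. Take $b$, $\kappa$ and the distributions $Q_v$ from Lemma~\ref{lm:ref}. Define
\[
\xi=\log\frac{P_{X|U}(X|U)}{P_X(X)},\qquad
\zeta=\log\frac{P_{Y_V|U}(Y_V|U)}{P_{Y_V}(Y_V)},\qquad
\ell_v=\log\frac{K_v(Y_v|Y_{\pa(v)})}{Q_v(Y_v)},
\]
and $R_v=(\ell_v-b)^+$. The negative part of $\xi$ has mean at most $\frac{\log e}e$, so $\EE\xi^+\le t+1$. Put $r=N+1+\log\frac1p$ and $s_0=bN+r$, and split
\begin{equation}\label{eq:split}
I(U;Y_V)=\EE\min(\zeta,s_0)+\EE(\zeta-s_0)^+ .
\end{equation}
Percolation will control the first term, and cuts will control the second.

\paragraph{Step 1: small values of $\zeta$.}
Let $f(z)=z\min(\log z,s_0)-(z-1)\log e$. The first term in~\eqref{eq:split} is the mean under $P_UP_{Y_V}$ of $f$ evaluated at the likelihood ratio $P_{Y_V|U}/P_{Y_V}$. For $z\le4$ we have $f(z)\le(z-1)^2\log e\le13(\sqrt z-1)^2$. For $z>4$ we have $f(z)\le s_0z\le4s_0(\sqrt z-1)^2$. Note that $4s_0\ge13$. By~\eqref{eq:lecam} and~\eqref{eq:perc}, the mean of $(\sqrt z-1)^2$ is at most $2p$ for each value of $U$. Therefore
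\begin{equation}\label{eq:small}
\EE\min(\zeta,s_0)\le8ps_0 .
\end{equation}

\paragraph{Step 2: large values of $\zeta$.}
For a cut $T$ let $A_T=\sum_{v\in T}\ell_v$. Multiplying the joint distribution by $2^{-A_T}$ replaces $K_v$ by $Q_v$ for every $v\in T$, on the support of the original distribution. In the modified network $Y_V$ is independent of $U$, and $U$ still has distribution $P_U$. The ratio $P_{Y_V|U}(y|U)/P_{Y_V}(y)$ has $P_U$-mean one for every $y$ in the support of $Y_V$. Hence $\EE\,2^{\zeta-A_T}\le1$. In the same way $\EE\,2^{\zeta-\xi}\le1$, because the factor $2^{-\xi}$ makes $X$ independent of $U$.

Let $A$ be the minimum of $\xi$ and all the $A_T$. Summing these bounds gives $\EE\,2^{\zeta-A}\le2^{N+1}$. Since $z^+\le2^z$, it follows that $\EE(\zeta-A-r)^+\le p$. Also $(A-bN)^+\le\min(\xi^+,\flow(R))$. Thus
\begin{equation}\label{eq:large}
\EE(\zeta-s_0)^+\le p+\EE\min(\xi^+,\flow(R)).
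\end{equation}

\paragraph{Step 3: from $R$ to $L$.}
The variables $R_v$ are dependent, so we exchange them for the $L_v$ one at a time. Take $L$ independent of $(U,X,Y_1,\dots,Y_N)$, and for $0\le v\le N$ set
\[
\Psi_v=\EE\min\big(\xi^+,\flow(R_1,\dots,R_v,L_{v+1},\dots,L_N)\big).
\]
Fix $v\ge1$. As a function of the capacity $z$ at node $v$, the flow has the form $\min(c_{\rm in}+z,c_{\rm out})$. Here $c_{\rm in}\ge0$ comes from the cuts that contain $v$, and $c_{\rm out}$ from those that do not. Consequently
\[
\Psi_v-\Psi_{v-1}=\EE\big[\min(s_v,R_v)-\min(s_v,L_v)\big],\qquad
s_v=\big(\min(\xi^+,c_{\rm out})-c_{\rm in}\big)^+\le\xi^+ .
\]
The variable $s_v$ is a function of $(U,X,Y_1,\dots,Y_{v-1},L_{v+1},\dots,L_N)$. Given these, $Y_v$ has distribution $K_v(\cdot|Y_{\pa(v)})$. By~\eqref{eq:ref2},
\begin{equation}\label{eq:hyb}
\Psi_v-\Psi_{v-1}\le6\eta_v\,\EE\big[\mathbf 1\{s_v>0\}\log(\xi^++5)\big].
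\end{equation}

We claim that $\eta_v\,\PP[s_v>0\,|\,U,X]\le2p$. Call a node $w\ne v$ open if its capacity ($R_w$ for $w<v$, $L_w$ for $w>v$) is positive, and open $v$ independently with probability $\eta_v$. If $s_v>0$, then $c_{\rm out}>0$, so the closed nodes other than $v$ do not form a cut. If $v$ is open as well, there is an open path from $X$ to $V$. By~\eqref{eq:ref1}, each node $w$ is open with conditional probability at most $\kappa\eta_w$ given $(U,X)$ and the states of earlier nodes. The open set is therefore stochastically dominated by independent percolation with probabilities $\min(1,\kappa\eta_w)$. Thinning that percolation down to probabilities $\eta_w$ preserves all its open nodes with probability at least $\kappa^{-N}\ge\frac12$. So it contains an open path with probability at most $2p$, which proves the claim.

By the claim and Jensen's inequality, the right side of~\eqref{eq:hyb} is at most $12p\log(t+6)$. Also $\Psi_0=\EE\,\Phi(\xi^+)\le\Phi(t+1)\le\Phi(t)+p$. Combining this with~\eqref{eq:split}--\eqref{eq:large},
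\[
I(U;Y_V)\le\Phi(t)+2p+12pN\log(t+6)+8ps_0 .
\]
The right side is concave in $t$, so it also bounds $F_I^c$. This completes the proof of Theorem~\ref{th:net}.\qed

\subsection{Consequences and examples}

\begin{corollary}\label{cor:scale}
Let $F^*_a$ be the function $F^*$ for the dilated curves $t\mapsto aF_v(t/a)$. Then
\[
\lim_{a\to\infty}\frac1aF^*_a(at)=\Phi(t).
\]
\end{corollary}
\begin{proof}
Dilation multiplies $L$ by $a$ and does not change $p$. The error in~\eqref{eq:net} grows logarithmically in $a$.
\end{proof}

The recursion of~\cite{PW17} commutes with dilation. By Corollary~\ref{cor:scale}, no valid bound with this property can fall below $\Phi$. Table~\ref{tab:rules} compares the two rules on the basic graphs.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c}
Graph & Recursion of~\cite{PW17} & $\Phi(t)$\\
\hline
Cascade & $F_N\circ\dots\circ F_1(t)$ & $\int_0^tF_1'(s)\cdots F_N'(s)\,ds$\\
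\hline
Parallel, with or without feedback & $t-\psi_N\circ\dots\circ\psi_1(t)$ & $\EE\min(t,L_1+\dots+L_N)$
\end{tabular}
\caption{Two rules for combining curves. Here $\psi_v(t)=t-F_v(t)$.}\label{tab:rules}
\end{table}

\paragraph{Evaluation for a cascade}
Let $X\to Y_1\to Y_2$, where the first channel has contraction coefficient at most $\eta$ and the second has capacity at most $a\ge2$. That is, $F_1(t)=\eta t$ and $F_2(t)=\min(t,a)$. At $t=a/\eta$, both the recursion and the percolation bound give $I(U;Y_2)\le a$. Theorem~\ref{th:net} gives
\[
F^*(a/\eta)=\eta a+O\Big(\eta\log\frac a\eta\Big).
\]
The ratio is unbounded as $\eta\to0$, even for fixed $a$.

\paragraph{Evaluation for the BSC}
This example shows that the error in~\eqref{eq:net} must grow at least linearly in $N$. Fix $0<\delta<\frac12$. By~\cite{CPW18}, the curve of $\BSC(\delta)$ is the concave function
\[
F(t)=1-h_2\big(\delta*h_2^{-1}((1-t)^+)\big),
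\]
where $h_2$ is the binary entropy and $*$ is binary convolution. Take $n$ disjoint paths of two nodes each, so that $N=2n$. Give every node the curve $F$, and observe the $n$ endpoints. Sending one uniform bit through two BSCs on each path, we get
\[
F^*(n)\ge n\big(1-h_2(\delta*\delta)\big)=nF(F(1))=n\int_0^1F'(F(s))F'(s)\,ds .
\]
On the other hand $\Phi(n)\le\EE\,\flow(L)=n\int_0^1F'(s)^2ds$. On $(0,1)$ the derivative $F'$ is continuous and positive, and $F(s)<s$, so $F'(F(s))\ge F'(s)$. Equality for all $s$ would make $F$ linear on $[0,1]$, whereas $F'(0)=(1-2\delta)^2>F(1)$. Hence $F^*(n)-\Phi(n)\ge c_\delta N$ for some $c_\delta>0$. We do not know whether the logarithms in~\eqref{eq:net} are needed.

\section{$F_I$-curve of the binary erasure channel}\label{sec:bec}

Theorem~\ref{th:net} is too coarse to detect the slack in~\eqref{eq:mds}, so we now study that case directly. For $X\in\{0,1\}^n$ and a uniformly random $k$-subset $S$ of the coordinates, independent of $(U,X)$, put
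\[
I_k\eqdef I(U;X_S|S).
\]
The output of $\BEC(\delta)^n$ carries $\EE I_B$ bits about $U$. The bound~\eqref{eq:mds} comes from the estimate $I_k\le\min(t,k)$.

\subsection{Information in a random subset}

Define
\[
G(x)=\EE\log(1+\Poi(2^x)),\qquad g(x)=G(x)-x^+,
\]
\[
f_k(t)=t-G(t-k)=\min(t,k)-g(t-k).
\]
If $\Pi\sim\Poi(2^x)$, then $G'(x)=2^x\,\EE\ln\frac{\Pi+2}{\Pi+1}=\EE[\Pi\ln(1+1/\Pi)]$, where the term for $\Pi=0$ is zero. The function $i\mapsto i\ln(1+1/i)$ increases from $0$ to $1$. So $f_k$ is concave, nondecreasing and $1$-Lipschitz. Jensen's inequality gives $-\log\EE\frac1{1+\Pi}\le G(x)\le\log(1+2^x)$. Since $\EE\frac1{1+\Pi}<\min(1,2^{-x})$, we obtain
\begin{equation}\label{eq:g}
0<g(x)\le2^{-|x|}\log e .
\end{equation}
Numerically, $g(0)\approx0.827$.

\begin{theorem}\label{th:sub}
Let $m=\min(k,n-k)\ge2$. For every pair $(U,X)$ with $X\in\{0,1\}^n$ and $I(U;X)\le t$,
\begin{equation}\label{eq:sub}
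I_k\le t-\EE\log\big(1+\Poi(2^{t-k})\big)+O(m^{-1/8}\log m).
\end{equation}
Conversely, if $2^t$ is an integer, some pair with $I(U;X)\le t$ has $I_k\ge f_k(t)-2^{1-k}$.
\end{theorem}

\begin{proof}
We may assume that $m$ is large when proving~\eqref{eq:sub}. We first treat $U=X$, and show that every distribution $\mu$ of $X$ satisfies
\begin{equation}\label{eq:ent}
H(X_S|S)\le f_k(H(X))+O(m^{-1/4}\log m).
\end{equation}
In Steps 1 and 2 entropies are measured in nats.

\emph{Step 1: reduction to empty subcubes.} For $z\ge0$,
\begin{equation}\label{eq:zlnz}
z\ln z=\int_0^\infty\big[z(1-e^{-s})-(1-e^{-sz})\big]\frac{ds}{s^2},
\end{equation}
since both sides vanish at $z=0,1$ and have second derivative $1/z$. Let $y$ be uniform on $\{0,1\}^n$ and independent of $S$, and set
\[
Z=\mu\{x:x_S=y_S\},\qquad\Lambda(s)=\sum_x(1-e^{-s\mu(x)}).
\]
We have $H(X|X_S,S)=2^k\,\EE[Z\ln Z]-\sum_x\mu(x)\ln\mu(x)$. By~\eqref{eq:zlnz},
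\begin{equation}\label{eq:rep}
H(X|X_S,S)=\int_0^\infty\big[\Lambda(s)-2^k(1-\EE e^{-sZ})\big]\frac{ds}{s^2}.
\end{equation}
The bracket is non-negative because $z\mapsto1-e^{-sz}$ is subadditive.

Form a random set $\calC$ by including each $x$ independently with probability $1-e^{-s\mu(x)}$. Then $\EE|\calC|=\Lambda(s)$, and $\EE e^{-sZ}$ is the probability that $\calC$ misses the subcube $\{x:x_S=y_S\}$. By Lemma~\ref{lm:cube} in the appendix, the bracket in~\eqref{eq:rep} is at least $\omega(\Lambda(s))-2^k\epsilon_m$, where
\[
\omega(z)=z-2^k(1-e^{-z/2^k}),\qquad\epsilon_m=O(m^{-1/2}\log^2m).
\]
We use this bound for $s\ge2^k\sqrt{\epsilon_m}$, and non-negativity for smaller $s$. Since $\omega(\Lambda(s))\le\Lambda(s)^2/2^{k+1}\le s^2/2^{k+1}$, the result is
\begin{equation}\label{eq:omega}
H(X|X_S,S)\ge\int_0^\infty\omega(\Lambda(s))\frac{ds}{s^2}-\frac32\sqrt{\epsilon_m}.
\end{equation}

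\emph{Step 2: equal masses are optimal.} Let $\Lambda_\tau(s)=e^\tau(1-\exp(-se^{-\tau}))$. Then $\Lambda=\EE\Lambda_\tau$ for $\tau=-\ln\mu(X)$, a random variable with mean $\bar\tau=H(X)$. Since $\omega$ is convex,
\[
\int_0^\infty\omega(\Lambda)\frac{ds}{s^2}\ge\int_0^\infty\omega(\Lambda_{\bar\tau})\frac{ds}{s^2}+\EE\varphi(\tau)-\varphi(\bar\tau),
\qquad\varphi(\tau)\eqdef\int_0^\infty\omega'(\Lambda_{\bar\tau})\Lambda_\tau\frac{ds}{s^2}.
\]
These integrals converge, because $\omega'(\Lambda_{\bar\tau}(s))\le\min(1,s/2^k)$ and $\Lambda_\tau(s)\le\min(s,e^\tau)$. Differentiating and substituting $s=re^\tau$,
\[
\varphi'(\tau)=\int_0^\infty\omega'\big(\Lambda_{\bar\tau}(re^\tau)\big)\,(1-e^{-r}-re^{-r})\frac{dr}{r^2}.
\]
The functions $\omega'$ and $\Lambda_{\bar\tau}$ are increasing, and $1-e^{-r}-re^{-r}\ge0$. So $\varphi$ is convex and $\EE\varphi(\tau)\ge\varphi(\bar\tau)$.

To evaluate the remaining integral, let $\lambda=e^{\bar\tau}/2^k$ and $\Pi\sim\Poi(\lambda)$. Substituting $s=re^{\bar\tau}$ and using~\eqref{eq:zlnz},
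\[
\int_0^\infty\omega(\Lambda_{\bar\tau})\frac{ds}{s^2}
=\frac1\lambda\int_0^\infty\EE\big[\Pi(1-e^{-r})-(1-e^{-r\Pi})\big]\frac{dr}{r^2}
=\frac{\EE[\Pi\ln\Pi]}\lambda=\EE\ln(1+\Pi).
\]
With~\eqref{eq:omega}, this proves~\eqref{eq:ent}.

\emph{Step 3: general $U$.} Let $e_j=H(X_S|U,S)$ for a random $j$-subset $S$. If $|t-k|\ge\log m$, then~\eqref{eq:sub} follows from $I_k\le\min(t,k)$ and~\eqref{eq:g}. If $|t-k|<\log m$ and $e_k>2+\log m$, then
\[
I_k\le k-e_k\le\min(t,k)-2\le f_k(t).
\]
So we may assume $e_k\le2+\log m$. Let $d=\lfloor\sqrt m\rfloor$. Apply~\eqref{eq:ent} to each subvector of $X$ of length $k+d$, and average. The mean entropy of these subvectors is $I_{k+d}+e_{k+d}\le t+e_{k+d}$. As $f_k$ is concave, nondecreasing and $1$-Lipschitz,
\[
I_k+e_k\le f_k(t)+e_{k+d}+O(d^{-1/4}\log d).
\]
By Han's inequality~\cite{Han78}, $e_j/j$ is nonincreasing in $j$. Hence $e_{k+d}-e_k\le\frac dke_k=O(m^{-1/2}\log m)$, and~\eqref{eq:sub} follows.

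\emph{Step 4: tightness.} Draw $M=2^t$ words independently and uniformly. Let $U$ be a uniform index and $X$ the corresponding word. On average over the words,
\begin{equation}\label{eq:rc}
\EE I_k=t-\EE\log\big(1+\Binom(M-1,2^{-k})\big).
\end{equation}
The binomial variable is stochastically dominated by $\Poi\big(2^{t-k}/(1-2^{-k})\big)$. Since $G$ is $1$-Lipschitz and $-\log(1-2^{-k})\le2^{1-k}$, we get $\EE I_k\ge f_k(t)-2^{1-k}$.
\end{proof}

\subsection{The gap to the MDS bound}

\begin{corollary}\label{cor:bec}
Fix $\delta,\rho\in(0,1)$ such that
\[
\theta\eqdef\frac{(1-\delta)(1-\rho)}{\delta\rho}\in\Big(\frac12,2\Big),
\qquad\text{and let}\qquad\gamma(\theta)=\sum_{j\in\mathbb Z}\theta^jg(-j).
\]
Let $t=t_n$ be integers with $t/n\to\rho$, and let $B\sim\Binom(n,1-\delta)$. Then both $F_I(t,\BEC(\delta)^n)$ and $F_I^c(t,\BEC(\delta)^n)$ equal
\begin{equation}\label{eq:gap}
\EE\min(B,t)-\big(\gamma(\theta)+o(1)\big)\,\PP[B=t].
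\end{equation}
Moreover, \eqref{eq:gap} is the maximum of $F_I^c(t,K^n)$ over all binary-input channels $K$ with $\etaKL(K)\le1-\delta$.
\end{corollary}

\begin{proof}
The ratio $\PP[B=k+1]/\PP[B=k]$ decreases in $k$, and it tends to $\theta$ when $k-t$ is fixed. So $\PP[B=t+j]/\PP[B=t]\to\theta^j$ for each $j$. For large $n$ these quotients are also at most $\vartheta^{|j|}$ for all $j$, with a fixed $\vartheta<2$.

For the upper bound fix $a$. Bound $I_k$ by~\eqref{eq:sub} when $|k-t|\le a$, and by $\min(I(U;X),k)$ for all other $k$. Both bounds are concave and nondecreasing in $I(U;X)$, so their average bounds $F_I^c$. Hence
\[
\liminf_{n\to\infty}\frac{\EE\min(B,t)-F_I^c(t,\BEC(\delta)^n)}{\PP[B=t]}\ge\sum_{|j|\le a}\theta^jg(-j).
\]
Now let $a\to\infty$.

For the lower bound use the random code of Step 4. With $k=t+j$, the deficit $\min(t,k)-\EE I_k$ is at most $g(-j)+o(1)$ for fixed $j$. By Jensen's inequality in~\eqref{eq:rc}, it is at most $2^{-|j|}\log e$ for all $j$. Dominated convergence shows that some code attains~\eqref{eq:gap}.

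The last claim follows from Samorodnitsky's inequality in the form of~\cite[Theorem 20]{PW17}: if $\etaKL(K)\le1-\delta$, then the output of $K^n$ carries at most $\EE I_B$ bits about $U$.
\end{proof}

At capacity, $\rho=1-\delta$, we have $\theta=1$ and $\gamma(1)\approx2.55$. This is the constant quoted in the introduction.

\begin{remark}
With feedback, repeating each of $t$ uniform bits until it is received attains $\EE\min(B,t)$ exactly. So the improvement in Corollary~\ref{cor:bec} does not survive feedback, unlike Theorem~\ref{th:net}.
\end{remark}

\begin{remark}
The Poisson law depends on the alphabet being binary. A uniformly random $k\times k$ matrix over $\mathbb F_q$ has on average fewer than one non-zero vector in its kernel, so its mean corank is below $\frac1{q-1}$. At $t=k\log q$, a random linear code therefore loses less than $\frac{\log q}{q-1}$ bits on a $k$-subset. This is smaller than $g(0)$ for every prime power $q\ge3$. We have not determined the exact correction for $q\ge3$.
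\end{remark}

\appendix

\section{Empty subcubes}\label{app:cube}

\begin{lemma}\label{lm:cube}
Let $\calC$ be a random subset of $\{0,1\}^n$. Let $S$ be a uniform $k$-subset of the coordinates and $y$ a uniform word, with $\calC,S,y$ independent. If $m=\min(k,n-k)\ge2$, then
\[
\PP[\text{no }x\in\calC\text{ has }x_S=y_S]\ge\exp(-2^{-k}\EE|\calC|)-O(m^{-1/2}\log^2m).
\]
\end{lemma}

\begin{proof}
We may assume that $m$ is large and that $\lambda\eqdef2^{-k}\EE|\calC|\le m$. Put $a=\lfloor\sqrt m\rfloor$. Reveal the coordinates of $y$ one at a time in a uniformly random order. For a random set $\calD$ independent of $y$ and of the order, let $\calD_j$ consist of the words of $\calD$ that match $y$ on the first $j$ revealed coordinates. We claim that if $a\le j<k$ and $\EE|\calD|\le m2^{j+1}$, then
\begin{equation}\label{eq:step}
\PP[\calD_{j+1}=\emptyset]\ge\EE\,2^{-|\calD_j|}-O(m^{-1/2}\log m).
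\end{equation}

For a non-empty set $A$ of words, let $u(A)$ be the number of coordinates on which all words of $A$ agree. Condition on $\calD$ and on the first $i$ steps, and suppose $A\subset\calD_i$. The probability that all of $A$ survives the next step is
\[
\beta_i(A)=\frac{u(A)-i}{2(n-i)},
\]
which is nonincreasing in $i$. Because the alphabet is binary, $\beta_i(A)$ is also the probability that all of $A$ is eliminated in the next step. So we need to show that $\beta_j(\calD_j)$ is rarely much smaller than $2^{-|\calD_j|}$. The reason is that a set with small $\beta$ is unlikely to have survived the previous $a$ steps.

Let $i=j-a$ and $z=\frac12m^{-2/a}$. Call a non-empty $A\subset\calD_i$ \emph{thin} if $\beta_i(A)\le z^{|A|}$. A thin set is contained in $\calD_j$ with conditional probability at most $\beta_i(A)^a\le(2^{-a}m^{-2})^{|A|}$. Let $w=|\calD_i|2^{-a}m^{-2}$. By the union bound, $\calD_j$ contains a thin set with conditional probability at most $\min(1,e^w-1)\le2w$. Since $\EE|\calD_i|\le m2^{a+1}$, the unconditional probability is at most $4/m$.

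If $\calD_j$ is non-empty and not thin, then
\[
\beta_j(\calD_j)\ge\beta_i(\calD_j)-\frac am\ge z^{|\calD_j|}-\frac am\ge2^{-|\calD_j|}-\frac{\ln m}a-\frac am .
\]
The last step uses $2^{-r}-z^r\le r2^{1-r}(\frac12-z)\le\frac12-z$ for integers $r\ge1$. If $\calD_j$ is empty, so is $\calD_{j+1}$. Taking expectations proves~\eqref{eq:step}.

Now $\EE\,2^{-|\calD_j|}=\PP[\calD'_j=\emptyset]$, where $\calD'$ keeps each word of $\calD$ independently with probability $\frac12$. The set $\calD'$ satisfies the size hypothesis of~\eqref{eq:step} with $j-1$ in place of $j$. Start from $\calD=\calC$ and $j=k-1$, and apply~\eqref{eq:step} $d=\lceil\log m\rceil$ times, which is allowed since $k-d\ge a$. This gives
\[
\PP[\calC_k=\emptyset]\ge\EE(1-2^{-d})^{|\calC_{k-d}|}-O(m^{-1/2}\log^2m).
\]
Finally $\EE|\calC_{k-d}|=\lambda2^d$. By Jensen's inequality the expectation above is at least
\[
(1-2^{-d})^{\lambda2^d}\ge\exp\Big(-\frac\lambda{1-2^{-d}}\Big)\ge e^{-\lambda}-O(1/m).\qedhere
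\]
\end{proof}

\end{document}
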